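# A short proof of the data-based invariance principles for Student processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Martsynyuk (2009) based confidence intervals for a common mean of independent random variables (r.v.'s) on functional central limit theorems (FCLT's) for a Student process whose time scale is computed from the data. The r.v.'s either satisfy Lindeberg's condition or are symmetric. We give a short proof of these theorems at full strength, including the sup-norm Gaussian approximation in the first case and the necessary and sufficient conditions in the second. No central limit theorem, invariance principle or tightness criterion is assumed. The main step is a two-line inequality that carries Lindeberg's condition over to the stopping times of Skorokhod's embedding. The symmetric case then follows by conditioning, and its converse from the fact that Wiener increments do not vanish.

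## Contents

1. Introduction and main results
   - 1.1. Review of earlier results and proofs
   - 1.2. Main results: the data-based FCLT's by a direct argument
2. Proofs

References

## 1. Introduction and main results

Interval estimates for a mean have relied since "Student" (1908) on replacing an unknown variance by a sample variance. When the observations have unequal variances and the whole path of partial sums is used, the natural time scale of the path is unknown as well. Martsynyuk (2009) showed that it can also be estimated from the sample without changing the Wiener limit. This note simplifies the proofs of the main theorems of that paper.

Let $\{Z_i, i\ge1\}$ be independent r.v.'s. For $n\ge2$ and $0\le k\le n$, write

$$S_k:=\sum_{i=1}^kZ_i,\qquad \overline Z:=S_n/n,\qquad Q_k:=\sum_{i=1}^k(Z_i-\overline Z)^2,$$

suppressing the dependence of $\overline Z$ and $Q_k$ on $n$. For $0\le t\le1$, the data-based time function and Student process are

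$$\widetilde K_n(t):=\max\{0\le k\le n: Q_k\le tQ_n\},\qquad \widetilde T_n^t=\widetilde T_n^t(Z_1,\dots,Z_n):=\frac{S_{\widetilde K_n(t)}}{\sqrt{nQ_n/(n-1)}}. \tag{1}$$

We set $\widetilde T_n^t:=0$ if $Q_n=0$, and write $\widetilde T_n$ for the whole path.

Let $W$ be a standard Wiener process and $\rho$ the sup-norm metric on $D[0,1]$. Call $h:D[0,1]\to\mathbb R$ *admissible* if it is measurable for the $\sigma$-field generated by the coordinates and $\rho$-continuous outside a set of Wiener measure zero. As in Martsynyuk (2009), "$X_n\xrightarrow{\mathcal D}W$ on $(D[0,1],\rho)$" means that $h(X_n)\xrightarrow{\mathcal D}h(W)$ for every admissible $h$.

### *1.1. Review of earlier results and proofs*

*The Lindeberg case*

Let $EZ_i=0$, $\sigma_i^2:=EZ_i^2<\infty$ and

$$s_k^2:=\sum_{i=1}^k\sigma_i^2,\qquad K_n(t):=\max\{0\le k\le n:s_k^2\le ts_n^2\}.$$

Lindeberg's condition requires that $s_n>0$ for large $n$ and that

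$$L_n(\varepsilon):=s_n^{-2}\sum_{i=1}^nEZ_i^2\mathbf 1_{\{|Z_i|\ge\varepsilon s_n\}}\to0\quad\text{for every }\varepsilon>0. \tag{2}$$

Under (2), Martsynyuk (2009) starts from three limit theorems: the invariance principle of Prohorov (1956), a Gaussian approximation of Csörgő, Szyszkowicz and Wang (2004), and Raikov's theorem on sums of squares. The time function $K_n$ is then replaced by $\widetilde K_n$, following a scheme of Račkauskas and Suquet (2001). That step uses polygonal interpolation, a five-term decomposition and the Ottaviani–Skorokhod inequality. Earlier FCLT's with time measured by uncentred sums of squares were proved for martingales by Drogin (1972) and Hall (1977). For identically distributed r.v.'s and the time function $\lfloor nt\rfloor$, Parczewski (2017) simplified the proof of the self-normalized FCLT by a tightness argument.

Another classical route to such theorems is the embedding of Skorokhod (1965) (cf., e.g., Breiman (1968), Root and Rubin (1973), Scott (1973) and Kallenberg (2002, Chapter 14)). The time $\theta$ needed to embed a r.v. $Z$ is usually controlled by the bound $E\theta^2\le C\,EZ^4$. To use this bound under (2) alone, one first truncates and recentres the summands.

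*The symmetric case*

For $Z_i$'s symmetric around $\mu$, put

$$M_n:=\frac{\max_{i\le n}(Z_i-\mu)^2}{\sum_{i=1}^n(Z_i-\mu)^2},\qquad \widetilde M_n:=\frac{\max_{i\le n}(Z_i-\overline Z)^2}{Q_n},\qquad\text{with } \frac00:=1. \tag{3}$$

Egorov (1996) showed that $M_n\xrightarrow{P}0$ characterizes convergence of the self-normalized sum to $N(0,1)$. Csörgő, Szyszkowicz and Wang (2003, Theorem 2) obtained the functional version. Martsynyuk (2009) uses both results, a modification of the proof of the second, and a further change of time. Recently, Li, Liu, Shao, Shi and Xu (2026) extended the necessity part of Egorov's theorem to independent r.v.'s without symmetry. These one-dimensional converses are deeper than the functional converse needed here.

### *1.2. Main results: the data-based FCLT's by a direct argument*

The three statements below are due to Martsynyuk (2009), and we keep their numbering. In Theorem 1 we also allow zero variances and subsequences, which lets us deduce Theorem 2 from it.

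*The Lindeberg case*

**Theorem 1.** *Suppose that the $Z_i$'s are independent, have mean zero and finite variances, and satisfy (2). Then, as $n\to\infty$:*

(a) $\widetilde T_n^{t_0}\xrightarrow{\mathcal D}N(0,t_0)$ *for each $t_0\in(0,1]$;*

(b) $\widetilde T_n\xrightarrow{\mathcal D}W$ *on $(D[0,1],\rho)$;*

(c) *there is a probability space carrying a copy of $\{Z_i,i\ge1\}$ and independent standard normal r.v.'s $\{Y_i,i\ge1\}$ on which*

$$\sup_{0\le t\le1}\Big|\widetilde T_n^t-s_n^{-1}\sum_{i=1}^{K_n(t)}\sigma_iY_i\Big|\xrightarrow{P}0.$$

*If (2) holds only along a subsequence of $n$'s, the conclusions hold along that subsequence.*

The $Q_k$'s do not change when the data are shifted. Thus, for a common mean $\mu$, part (a) applied to $Z_i-\mu$ gives the asymptotic $1-\alpha$ confidence interval with endpoints

$$\frac{S_{\widetilde K_n(t_0)}\mp z_{\alpha/2}\sqrt{t_0\,nQ_n/(n-1)}}{\widetilde K_n(t_0)},$$

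where $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile. This is Example 1 of Martsynyuk (2009).

*The symmetric case*

**Theorem 2.** *Suppose that the $Z_i$'s are independent and symmetric around $\mu$. Then*

$$\widetilde T_n(Z_1-\mu,\dots,Z_n-\mu)\xrightarrow{\mathcal D}W\quad\text{on }(D[0,1],\rho) \tag{4}$$

*holds if and only if $M_n\xrightarrow{P}0$.*

**Corollary 1.** *In the setting of Theorem 2, (4) holds if and only if $\widetilde M_n\xrightarrow{P}0$.*

Our proofs use none of the limit theorems of Section 1.1. Their tools are Skorokhod's embedding, whose construction we recall, optional stopping, and Doob's $L^2$ inequality.

Deriving an FCLT from an embedding is a classical idea, as is conditioning a symmetric sample down to its signs (cf. Efron (1969)). The simplification comes from two observations.

- Optional stopping transfers (2) directly to the embedding times (Lemma 1). The $Z_i$'s can therefore be embedded as they are, once for all $n$, which is what (c) requires. A single estimate then handles both the embedding times and the sums of squares.
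- The path $\widetilde T_n$ is constant on an interval of length $\widetilde M_n$. This gives necessity in Theorem 2 without Egorov's theorem, and indeed without independence or symmetry.

We have not seen these observations used for this purpose, although both are elementary and may be known in other settings.

## 2. Proofs

We write $a\wedge b:=\min(a,b)$ and $a^+:=\max(a,0)$. Doob's inequality is used in the form $E\max_{k\le n}X_k^2\le4EX_n^2$, for partial sums $X_k$ of independent mean zero r.v.'s.

**Skorokhod's embedding** (cf. Kallenberg (2002, Chapter 14)). *Let the $Z_i$'s be independent, with mean zero and finite variances $\sigma_i^2$. On some filtered probability space there are a Wiener process $B$ and stopping times $0=\tau_0\le\tau_1\le\cdots$ such that, with $\theta_i:=\tau_i-\tau_{i-1}$, the pairs $(\theta_i,\,B(\tau_i)-B(\tau_{i-1}))$, $i\ge1$, are independent and*

$$B(\tau_i)-B(\tau_{i-1})\stackrel{\mathcal D}{=}Z_i,\qquad E\theta_i=\sigma_i^2. \tag{5}$$

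Here is the construction. Let $F_i$ be the law of $Z_i$. Take independent random pairs $(u_i,v_i)$, independent of $B$ and known at time $0$. The pair $(u_i,v_i)$ equals $(0,0)$ with probability $F_i(\{0\})$, and the rest of its law, if any, is

$$(v-u)F_i(du)F_i(dv)/EZ_i^+,\qquad u<0<v.$$

Let $\tau_i$ be the first $t\ge\tau_{i-1}$ with $B(t)-B(\tau_{i-1})\in\{u_i,v_i\}$. A Wiener process leaves $(u,v)$ at $v$ with probability $|u|/(v-u)$. Its mean exit time is $|u|v$, which is also the second moment of its exit position. Integrating over $(u,v)$ gives (5), and the strong Markov property gives the independence.

Until the end of the proof of Theorem 1, we work on this space with $Z_i:=B(\tau_i)-B(\tau_{i-1})$, so that $S_k=B(\tau_k)$.

**Lemma 1.** *For all $a,b>0$ and $i\ge1$,*

$$E(\theta_i-a)^+\le EZ_i^2\mathbf 1_{\{|Z_i|\ge b\}}+b^2\sigma_i^2/a.$$

**Proof of Lemma 1.** The r.v. $\theta_i$ is a stopping time for the Wiener process $B_i(t):=B(\tau_{i-1}+t)-B(\tau_{i-1})$ in the shifted filtration, and $B_i(\theta_i)=Z_i$. Stopping the martingale $B_i^2(t)-t$ at the bounded time $\theta_i\wedge a$ gives

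$$E(\theta_i\wedge a)=EB_i^2(\theta_i\wedge a)\ge EZ_i^2\mathbf 1_{\{\theta_i\le a\}}.$$

Subtracting this from $E\theta_i=EZ_i^2$, we get

$$E(\theta_i-a)^+\le EZ_i^2\mathbf 1_{\{\theta_i>a\}}\le EZ_i^2\mathbf 1_{\{|Z_i|\ge b\}}+b^2P(\theta_i>a).$$

Finally, $P(\theta_i>a)\le\sigma_i^2/a$ by Markov's inequality. □

**Lemma 2.** *Under (2),*

$$\Delta_n:=s_n^{-2}\max_{1\le k\le n}\max\big\{|\tau_k-s_k^2|,\ |Q_k-s_k^2|,\ \sigma_k^2\big\}\xrightarrow{P}0.$$

**Proof of Lemma 2.** Fix $\varepsilon\in(0,1)$, and put $a:=\varepsilon s_n^2$ and $b:=\varepsilon s_n$. Let $\{\xi_i\}$ be either $\{\theta_i\}$ or $\{Z_i^2\}$. In both cases the $\xi_i$'s are independent and nonnegative, $E\xi_i=\sigma_i^2$, and

$$\sum_{i=1}^nE(\xi_i-a)^+\le(L_n(\varepsilon)+\varepsilon)s_n^2.$$

This follows from Lemma 1 in the first case, and from $a\ge b^2$ in the second.

Split $\xi_i=(\xi_i\wedge a)+(\xi_i-a)^+$ and centre both parts. Note that $\operatorname{Var}(\xi_i\wedge a)\le a\sigma_i^2$. Doob's inequality for the first parts and the triangle inequality for the second give

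$$s_n^{-2}E\max_{k\le n}\Big|\sum_{i=1}^k\xi_i-s_k^2\Big|\le2\sqrt\varepsilon+2(L_n(\varepsilon)+\varepsilon). \tag{6}$$

Letting $n\to\infty$ and then $\varepsilon\downarrow0$, we see that the left side tends to zero. This takes care of $\tau_k$. It also takes care of $Q_k$, because

$$\max_{k\le n}\Big|Q_k-\sum_{i=1}^kZ_i^2\Big|=\max_{k\le n}\big|k\overline Z^2-2\overline ZS_k\big|\le\frac3n\max_{k\le n}S_k^2,$$

and the right side has mean at most $12s_n^2/n$ by Doob's inequality. Lastly, $s_n^{-2}\max_{k\le n}\sigma_k^2\le\varepsilon^2+L_n(\varepsilon)$ for every $\varepsilon>0$. □

**Proof of Theorem 1.** For each $n$ with $s_n>0$, the process $W_n(t):=B(s_n^2t)/s_n$, $t\ge0$, is a standard Wiener process. The r.v.'s

$$Y_i:=\big(B(s_i^2)-B(s_{i-1}^2)\big)/\sigma_i$$

are independent and standard normal, and they do not depend on $n$. (If $\sigma_i=0$, adjoin an independent standard normal $Y_i$.) We have the identities

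$$\widetilde T_n^t=c_nW_n(\varphi_n(t)),\qquad s_n^{-1}\sum_{i=1}^{K_n(t)}\sigma_iY_i=W_n(\psi_n(t)), \tag{7}$$

where

$$\varphi_n(t):=\frac{\tau_{\widetilde K_n(t)}}{s_n^2},\qquad\psi_n(t):=\frac{s^2_{K_n(t)}}{s_n^2},\qquad c_n:=\Big(\frac{(n-1)s_n^2}{nQ_n}\Big)^{1/2},$$

and $c_n:=0$ if $Q_n=0$. By Lemma 2, $c_n\xrightarrow{P}1$.

For $k=\widetilde K_n(t)$, definition (1) gives $Q_k\le tQ_n\le Q_{(k+1)\wedge n}$. Each $Q_j$ is within $s_n^2\Delta_n$ of $s_j^2$, and $s^2_{(k+1)\wedge n}-s_k^2\le s_n^2\Delta_n$. Hence $|s_k^2/s_n^2-t|\le3\Delta_n$. Replacing $s_k^2$ by $\tau_k$ gives the first of the bounds

$$\sup_{0\le t\le1}|\varphi_n(t)-t|\le4\Delta_n,\qquad\sup_{0\le t\le1}|\psi_n(t)-t|\le\Delta_n, \tag{8}$$

and the second is immediate from the definition of $K_n$.

Let $\chi_n$ be either $\varphi_n$ or $\psi_n$. By (8), for $\eta>0$ and $0<\delta<1$,

$$P\big(\rho(W_n\circ\chi_n,W_n)>\eta\big)\le P(4\Delta_n>\delta)+P\Big(\sup_{u,v\in[0,2],\,|u-v|\le\delta}|B(u)-B(v)|>\eta\Big).$$

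The first term tends to zero as $n\to\infty$, by Lemma 2. The second tends to zero as $\delta\downarrow0$, since $B$ is continuous. Also, $c_n\xrightarrow{P}1$ and the law of $\sup_{t\le1}|W_n(t)|$ does not depend on $n$. Therefore

$$\rho(\widetilde T_n,W_n)\xrightarrow{P}0\qquad\text{and}\qquad\rho(W_n\circ\psi_n,W_n)\xrightarrow{P}0. \tag{9}$$

Together with (7), this proves (c).

Part (b) follows from the first relation in (9) in the usual way. Fix an admissible $h$ and $\eta>0$. Let $G_\delta$ be the set of $x\in C[0,1]$ such that $h$ oscillates by more than $\eta$ on the open $\rho$-ball in $D[0,1]$ with centre $x$ and radius $\delta$. These sets are open in $C[0,1]$ and, as $\delta\downarrow0$, decrease to a set of discontinuity points of $h$. So $P(W\in G_\delta)\to0$. Since

$$P\big(|h(\widetilde T_n)-h(W_n)|>\eta\big)\le P\big(\rho(\widetilde T_n,W_n)\ge\delta\big)+P(W\in G_\delta),$$

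we get $h(\widetilde T_n)-h(W_n)\xrightarrow{P}0$. As $h(W_n)\stackrel{\mathcal D}{=}h(W)$, this proves (b). Part (a) is the case $h(x)=x(t_0)$.

Every estimate above concerns a single value of $n$, so the proof also applies along any subsequence on which (2) holds. □

**Proof of Theorem 2 and Corollary 1.** After a shift, we may take $\mu=0$. We show that

$$M_n\xrightarrow{P}0\ \Longrightarrow\ (4)\ \Longrightarrow\ \widetilde M_n\xrightarrow{P}0\ \Longrightarrow\ M_n\xrightarrow{P}0.$$

*First implication.* Let $H=g\circ h$, with $h$ admissible and $g:\mathbb R\to\mathbb R$ bounded and continuous. We must show that $EH(\widetilde T_n)\to EH(W)$. Every subsequence has a further subsequence along which $M_n\to0$ almost surely, and it suffices to prove convergence along the latter.

Let $e_1,e_2,\dots$ be independent fair signs, independent of the $Z_i$'s. Fix a realization $\{z_i\}$ of $\{Z_i\}$ for which $M_n\to0$ along the subsequence. The r.v.'s $e_iz_i$ are independent, with mean zero and variances $z_i^2$. For these r.v.'s, $s_n>0$ and $L_n(\varepsilon)=0$ as soon as $M_n<\varepsilon^2\wedge1$. By Theorem 1(b), along the subsequence,

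$$EH\big(\widetilde T_n(e_1z_1,\dots,e_nz_n)\big)\to EH(W).$$

Now integrate over $\{z_i\}$ by bounded convergence. Since $\{e_iZ_i\}$ has the same law as $\{Z_i\}$, this gives $EH(\widetilde T_n)\to EH(W)$.

*Second implication.* If $Q_n>0$, the path $\widetilde T_n$ is constant on each interval $[Q_{k-1}/Q_n,\,Q_k/Q_n)$, and the longest of these has length $\widetilde M_n$. If $Q_n=0$, the path is constant on $[0,1]$. In either case, $\widetilde M_n>2/m$ implies $h_m(\widetilde T_n)=0$, where

$$h_m(x):=\min_{1\le j\le m}\big|x(j/m)-x((j-1)/m)\big|.$$

The functional $h_m$ is admissible and $\{0\}$ is closed. Hence (4) gives, for every $m\ge1$,

$$\limsup_{n\to\infty}P(\widetilde M_n>2/m)\le\limsup_{n\to\infty}P\big(h_m(\widetilde T_n)=0\big)\le P\big(h_m(W)=0\big)=0.$$

*Third implication.* This step is essentially the one in Martsynyuk (2009). From $|Z_i|\le|Z_i-\overline Z|+|\overline Z|$ and $\sum_{i=1}^nZ_i^2=Q_n+n\overline Z^2$, we obtain

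$$M_n^{1/2}\le\widetilde M_n^{1/2}+n^{-1/2}$$

when $Q_n>0$. When $Q_n=0$, the same bound holds because $M_n\le1=\widetilde M_n$. □
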